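# The Optimal Rate for Isometry Invariant Approximation of Convex Surfaces by Convex Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mémoli and Sapiro compare shapes by the Gromov-Hausdorff distance between their geodesic metrics. They work with point clouds, in part because reconstructing a surface distorts it. We ask how much of this distortion is unavoidable, and find its exact order when the surface and the mesh are convex. Every convex surface in $\mathbb R^3$ of diameter one lies within Gromov-Hausdorff distance $Cn^{-5/4}$ of a convex polyhedron with at most $n$ vertices, where $C$ is an absolute constant. For each $C^\infty$ convex surface, convex polyhedra cannot achieve a better order. The vertices must be allowed to leave such a surface, since the convex hull of $n$ samples always has an error of order at least $1/n$. The upper bound comes from moving curvature between vertices so that the errors cancel along all geodesics at once.

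## Notation

| Symbol | Meaning |
|---|---|
| $S$, $P$ | A convex surface and a convex polyhedron, with their geodesic distances. |
| $d_{\mathcal{GH}}$ | Gromov-Hausdorff distance. |
| $\mathbf{diam}$, $\mathbf a$ | Intrinsic diameter and area. |
| $B(x,r)$ | Geodesic ball. |
| $\beta_v$ | Angle defect at the vertex $v$, divided by $2\pi$. |
| $c$, $C$ | Positive constants, absolute in §2 and §3, depending on $S$ in §4. |
| $\asymp$ | Equality up to such constant factors. |

## 1 Introduction

The framework of Mémoli and Sapiro [17] regards two surfaces as similar when their geodesic distances nearly agree under some correspondence. In this sense a cloud of $n$ points represents a fixed surface with error at best of order $n^{-1/2}$. The alternative, which [17] sets aside, is a mesh. A mesh has a geodesic distance of its own, so the same framework can measure its quality. How accurate can a mesh with $n$ vertices be?

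A *convex surface* is the boundary of a compact convex subset of $\mathbb R^3$ with nonempty interior. We call it a *polyhedron* when that set is a polytope, and define

$$E_n(S):=\inf\{d_{\mathcal{GH}}(S,P):\ P\text{ is a polyhedron with at most }n\text{ vertices}\}.$$

The corresponding problem for the Hausdorff distance is classical. The error is $O(1/n)$ by Dudley [9] and Bronshtein and Ivanov [7], and this order is exact for smooth positively curved surfaces [18]. For a fixed $S$ it follows that $E_n(S)=O(1/n)$, and such approximations are used to compute shortest paths [1]. Alexandrov's intrinsic approximation by flat triangles is presented in [13]. We know of no earlier bound better than $1/n$ for smooth surfaces. The true order is smaller.

**Theorem 1** *There is an absolute constant $C$ such that, for every convex surface $S$ and every $n\ge4$,*

$$E_n(S)\le C\,\mathbf{diam}(S)\,n^{-5/4}.$$

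No smoothness is assumed, and $S$ may be arbitrarily thin.

**Theorem 2** *Let $S=\partial K$ be a convex surface.*

1. *If $S$ is $C^\infty$ with positive Gaussian curvature on some nonempty open subset, then $E_n(S)\ge c_S\,n^{-5/4}$ for some $c_S>0$ and all $n\ge4$.*
2. *If all of $S$ is $C^\infty$, then every polyhedron $P\subset K$ with at most $n$ vertices satisfies $d_{\mathcal{GH}}(S,P)\ge c_S/n$.*

Thus $E_n(S)$ has exact order $n^{-5/4}$ for every $C^\infty$ convex surface, and convex hulls of samples never attain it.

Remark 5 of [17] observes that suitable classes of shapes can be represented, to accuracy $\rho$, by a finite catalogue. For convex surfaces of diameter at most one compared rigidly, the logarithm of the catalogue's size has order $\rho^{-1}$ [6]. Isometry invariant comparison needs much less.

**Corollary 1** *For $0<\rho<1/2$ there are at most $\exp(C\rho^{-4/5}\log(1/\rho))$ polyhedra such that every convex surface of diameter at most one is within Gromov-Hausdorff distance $\rho$ of one of them.*

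The exponent has a simple explanation. Concentrating the curvature at $n$ points changes the metric by about $1/n$ on cells of size $n^{-1/2}$. A geodesic crosses about $n^{1/2}$ cells and gains or loses $n^{-3/2}$ in each. With random signs the total is $n^{-5/4}$.

The same exponent governs the approximation of zonoids by zonotopes in $\mathbb R^3$ [4, 5, 16, 21]. From that work, especially Matoušek [16] and Siegel [21], we take the scheme of reweighting small groups of atoms while preserving their moments, with signs chosen by partial coloring. Our lower bound follows the $L^2$ method for irregularities of distribution [2, 5].

Those problems are linear, whereas geodesic distance is a minimum over paths. For Theorem 1 we must show that no path can exploit the perturbation by changing its route. For Theorem 2 we must extract linear information, with no loss of accuracy, from Gromov-Hausdorff closeness alone. Removing vertices by redistributing their curvature is also used in practice [15].

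Section §2 collects the tools. Section §3 proves Theorem 1 and Corollary 1, Section §4 proves Theorem 2, and Section §5 discusses what remains open.

## 2 Theoretical Foundations

**Definition 1 (Segments)** *A segment is a minimizing geodesic parametrized by arc length. Its length is $|\sigma|$. Two segments are $\delta$-close if their lengths differ by at most $\delta$ and $d(\sigma(t),\sigma'(t))\le\delta$ whenever both points are defined.*

We use the following standard facts.

**Proposition 1**

1. *$d_{\mathcal{GH}}$ is half the infimum of the distortions of correspondences.*
2. *Nearest point projection onto a convex body $K$ is 1-Lipschitz. Hence a path that joins two points of $\partial K$ and avoids the interior is at least as long as their geodesic distance. Polyhedra are $d_{\mathcal{GH}}$-dense among convex surfaces.*
3. *In a conformal coordinate, a polyhedron has length element $A\prod_v|z-z_v|^{-\beta_v}|dz|$, where $0<\beta_v<1$ and $\sum\beta_v=2$. Conversely, each such metric is that of a polyhedron or a doubly covered convex polygon, with vertices $z_v$.*
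4. *On a polyhedron, segments contain no vertex in their interior. If segments from $o$ to $x$ and to $x'$ have initial vectors $u,u'$, scaled to their lengths, then $d(x,x')\le|u-u'|$ in the tangent cone. Along any unit speed local geodesic $\gamma$, the function $d(a,\gamma(t))^2-t^2$ is concave.*

See [8] for Properties 1, 2 and 4, and [3, 23] for Property 3. By Property 4, a ball of radius $R$ has area at most $\pi R^2$. For $r\le R$ it is covered by $C(R/r)^2$ balls of radius $r$, and the metric circle of radius $R$ is covered by $CR/r$ such balls.

### 2.1 Intermezzo: The Case of Nearby Polytopes

**Lemma 1** *If two solid polytopes have at most $N$ vertices each and are at Hausdorff distance at most $\epsilon$, their boundaries are at Gromov-Hausdorff distance at most $CN\epsilon$.*

***Proof:*** Write $K_\epsilon$ for the closed $\epsilon$-neighborhood of $K$. Let $K$ be one of the polytopes, and let $L$ be convex with $K\subset L\subset K_{2\epsilon}$. The projection $\partial L\to\partial K$ is onto and does not increase distances.

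A segment on $\partial K$ consists of at most $2N$ straight pieces. Translate each by $2\epsilon$ along the normal of its face, and join the pieces by circular arcs on $\partial K_{2\epsilon}$. Any points of $\partial L$ projecting to the two ends can be joined to this path, along a normal ray and an arc, at cost $C\epsilon$. The resulting path avoids the interior of $L$. So the projection has distortion at most $CN\epsilon$.

The $\epsilon$-neighborhood of one polytope serves as $L$ for both. $\square$

### 2.2 Almost Minimizing Chains

**Definition 2 (Excess)** *The excess of a chain $(x_0,\dots,x_m)$ is $\sum_i d(x_{i-1},x_i)-d(x_0,x_m)$.*

The excess of a subchain is at most that of the chain.

**Lemma 2** *The following hold on any polyhedron.*

1. *Suppose a chain has excess $E$, and an interior point is at distance at least $T$ from both its neighbors. If that point is moved by at most $\epsilon$, the new excess satisfies $\sqrt{E'}\le\sqrt E+\epsilon/\sqrt T$.*
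2. *If $(a,o,x)$ and $(a,o,x')$ have excess at most $E$, and $d(o,x),d(o,x')\le R$, then*

$$d(x,x')\le|d(o,x)-d(o,x')|+\sqrt{8ER\,(1+R/d(o,a))}.$$

***Proof:*** By continuity we may assume that the middle point $o$ is not a vertex. Let $(a,o,x)$ have excess at most $E$. Let $w,u$ be the vectors at $o$ representing $a,x$, with directions $\hat w,\hat u$. Property 4 gives

$$|u||w|\,|\hat u+\hat w|^2=(|u|+|w|)^2-|u-w|^2\le2E(|u|+|w|).\tag{1}$$

Thus $u$ is within $\sqrt{2E|u|(1+|u|/|w|)}$ of $-|u|\hat w$. The same estimate for $x'$ proves Part 2.

In Part 1, (1) gives $|\hat u+\hat w|\le2\sqrt{E/T}$. Let $b$ represent the new position of $o$. We have $|u-b|\le|u|-\hat u\cdot b+\epsilon^2/(2T)$, and likewise for $w$. Hence $E'\le E+2\epsilon\sqrt{E/T}+\epsilon^2/T$. $\square$

### 2.3 A Probabilistic Setting for Choosing Signs

The next lemma combines the partial coloring argument of Gluskin and Giannopoulos [11, 12] with chaining.

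**Lemma 3** *Let $k\ge2$, and let $\mathcal Z\subset\mathbb R^k$ contain $0$ and lie in the ball of radius $s$ about $0$. Suppose that for each $i\ge1$ it contains a $2^{-i}s$-covering $\mathcal Z_i$ with at most $C_0k2^{12i}$ points. Then some $y\in\{-1,0,1\}^k$ has at least $k/20$ entries equal to $1$ and satisfies*

$$|\langle y,z\rangle|\le C\sqrt{s|z|},\qquad|\langle y,z-z'\rangle|\le C\sqrt{\log k}\,\big(|z-z'|+sk^{-10}\big)$$

*for all $z,z'\in\mathcal Z$. Here $C$ depends only on $C_0$.*

***Proof:*** Put $\mathcal Z_0=\{0\}$ and $i_1=\lceil10\log_2k\rceil$. Give each $z\in\mathcal Z_i$ a nearest parent $z^-\in\mathcal Z_{i-1}$. At level $i\ge1$, impose the constraint $|\langle y,w\rangle|\le A\sqrt i\,|w|$ for $w=z$ and $w=z-z^-$, where $z\in\mathcal Z_i$. At level $i_1$, impose it also for all differences of points of $\mathcal Z_{i_1}$. These constraints define a symmetric convex set $\mathcal K$.

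There are at most $Ck2^{25i}$ constraints at level $i$. Each defines a slab of standard Gaussian measure at least $1-e^{-A^2i/2}$. By Šidák's inequality [20], the measure of an intersection of symmetric slabs is at least the product of their measures. So $\mathcal K$ has measure at least $e^{-k/100}$ when $A$ is a large constant.

By symmetry, each translate $\mathcal K+\varepsilon/2$ with $\varepsilon\in\{\pm1\}^k$ has at least $e^{-k/8}$ times this measure. Some point therefore belongs to at least $e^{0.55k}$ translates. A Hamming ball of radius $k/10$ has at most $e^{0.33k}$ points, so two of the corresponding sign vectors differ in at least $k/10$ places. Their half difference $y$ belongs to $2\mathcal K$. Replace $y$ by $-y$ if necessary.

Following parents from arbitrarily fine levels gives, for each $z$ and $i$, a point $z_i\in\mathcal Z_i$ with

$$|z-z_i|\le2^{1-i}s,\qquad|\langle y,z-z_i\rangle|\le C\sqrt{i+1}\,2^{-i}s.$$

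Take $2^{-i}s\asymp|z|$ for the first conclusion and $i=i_1$ for the second. $\square$

## 3 Constructive Foundations

### 3.1 Initial Considerations

Theorem 1 follows by repeating one simplification step.

**Proposition 2** *If $N$ is large and $P$ is a polyhedron with $N$ vertices, there is a polyhedron $P'$ with at most $(1-c)N$ vertices such that $d_{\mathcal{GH}}(P,P')\le C\,\mathbf{diam}(P)N^{-5/4}$.*

The proof ends in §3.6. Scale $P$ to diameter $1/2$ and round its vertices to the grid $N^{-3}\mathbb Z^3$. Add three grid neighbors of one vertex so that the convex hull is solid. By Lemma 1 this costs $CN^{-2}$. If fewer than $N/2$ vertices remain, we are done. We may therefore assume that the vertex set $V$ is $N^{-3}$-separated and that

$$N/2\le\#V\le N+3,\qquad\mathbf{diam}(P)\le1,\qquad\mathbf a(P)\ge N^{-6}.$$

### 3.2 Working on a Cylinder

To obtain estimates that are uniform for thin surfaces, we remove two *poles* $p_\pm$ and identify the rest of $P$ conformally with $\mathbb C/2\pi i\mathbb Z$. We write $t=\operatorname{Re}\zeta$, and $|\zeta-\zeta'|$ for the flat distance on this cylinder. The *mass* of a set is the sum of $\beta_v$ over its vertices.

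**Lemma 4** *The poles can be chosen so that every set of flat diameter at most $s_0$ has mass less than $0.9$. Here $s_0\in(0,1)$ is absolute.*

***Proof:*** Each $\beta_v$ is less than half the total mass. The conformal barycenter theorem (see [14]) then identifies $P$ conformally with the unit sphere so that $\sum\beta_vv=0$.

Call a set of vertices *heavy* if it has mass at least $0.9$ and spherical diameter at most $1/100$. Choose $p_-$ in a heavy set $A_-$ of least diameter. Choose $p_+$ in a heavy set $A_+$ of least diameter among those disjoint from $A_-$. If one or both sets do not exist, complete the choice with antipodal poles. The barycenter condition gives $p_-\cdot p_+<0$.

There are no three disjoint heavy sets. Hence every heavy set $A$ lies within distance $\operatorname{diam}A$ of a pole. On the other hand, a Möbius map of bounded distortion makes the poles antipodal. So a set of flat diameter at most $s_0$ has spherical diameter at most $Cs_0$ times its distance from the poles. For small $s_0$ its mass must be less than $0.9$. $\square$

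Let $\Gamma(\zeta)=\log|2\sinh(\zeta/2)|$. Then $\Gamma(\zeta)=|t|/2+\log\min(1,|\zeta|)+O(1)$, and

$$\Gamma(\zeta)=\frac{|t|}2-\operatorname{Re}\sum_{m\ge1}\frac{e^{\mp m\zeta}}m\qquad(\pm t>0).\tag{2}$$

By Property 3 the length element is $e^\phi|d\zeta|$, with $\phi=A+A't-\sum\beta_v\Gamma(\zeta-v)$. Sums and products omit the poles. Define

$$f(t)=A+A't-\tfrac12\sum_v\beta_v|t-\operatorname{Re}v|,\qquad\lambda(\zeta,s)=e^{f(t)}\prod_v\min\big(1,\max(s,|\zeta-v|)\big)^{-\beta_v}.$$

The function $f$ is concave. Its limiting slopes are, up to sign, the cone angles at the poles divided by $2\pi$, so $|f'|\le1$. Also $\lambda$ is nonincreasing in $s$, and $e^\phi\asymp\lambda(\cdot,0)$.

**Lemma 5**

1. *If $|\zeta-\zeta'|\le s\le1$, then $\lambda(\zeta',s)\asymp\lambda(\zeta,s)$.*
2. *If $0<u\le s\le1$, then $u\lambda(\zeta,u)\le C(u/s)^{0.1}s\lambda(\zeta,s)$.*
3. *With $u=|\zeta-\zeta'|$, we have $d(\zeta,\zeta')\le Cue^u\lambda(\zeta,u)$. If $t\le t'$, we also have $d(\zeta,\zeta')\le C\int_{t-1}^{t'+1}e^f$.*
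4. *All but four vertices lie over an interval $J$ of length at most $CN^{10}$, on which $f$ oscillates by at most $C\log N$.*

***Proof:*** Parts 1 and 2 follow by comparing factors, using $\sum\beta_v\le2$ and Lemma 4.

For Part 3, first let $u\le1$. At a point $\xi$ of the flat segment from $\zeta$ to $\zeta'$,

$$e^{\phi(\xi)}\le C\lambda(\zeta,u)\prod_v\min(1,|\xi-v|/u)^{-\beta_v}.$$

Split this segment into boundedly many pieces of length at most $s_0u/4$. The vertices within $s_0u/4$ of a piece have mass less than $0.9$, and the others contribute a bounded factor. By Hölder's inequality the integral of the product is at most $Cu$. The remaining assertions of Part 3 follow by adding pieces of length about one.

Paths between the poles cross every level of $t$, so $\int e^f\le C$, and hence $f\le C$. Part 3 gives $\mathbf a(P)\le C\int e^{2f}$. Thus $e^{f(t_0)}\ge cN^{-6}$ at a maximum point $t_0$. For $t\ge t_0$, concavity gives

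$$\int_t^\infty e^f\le e^{f(t)-f(t_0)}\int_{t_0}^\infty e^f\le CN^6e^{f(t)},$$

and the same holds on the other side. Set $J=\{e^f\ge N^{-10}\}$. Each of the two ends of the cylinder outside $J$ has diameter at most $CN^{-4}$, so it contains at most one vertex. $\square$

### 3.3 Finding Groups of Vertices

**Proposition 3** *There are $k\asymp N$ disjoint groups $V_j\subset V$ of bounded size, with centers $x_j$, radii $cN^{-3}\le r_j\le\ell:=C_1N^{-1/2}$, and functions $X_j$, having the following properties.*

1. *$V_j\subset B(x_j,Cr_j)$. Every ball of radius $r$ contains at most $C$ centers with $r_j\in(r/2,r]$.*
2. *Writing $d_v=d(\cdot,v)$,*

$$|X_j|\le\frac CN\sum_{v\in V_j}\frac{\log(2+r_j/d_v)}{(1+d_v/r_j)^3},\qquad|\nabla X_j|\le\frac CN\sum_{v\in V_j}\frac1{d_v(1+d_v/r_j)^3}.\tag{3}$$

3. *For $y\in[-1,1]^k$, multiplying the length element by $\exp\sum y_jX_j$ gives a metric as in Property 3, with cone points in $V$. Each group with $y_j=1$ loses a cone point.*

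***Proof:*** Call a vertex over $J$ *light* if $\beta_v\le20/N$. At least $N/3$ vertices are light. Each group will consist of at least 30 light vertices, and we set

$$X_j=-\sum_{v\in V_j}\alpha_v\Gamma(\zeta-v),\qquad\sum\alpha_v\operatorname{Re}v=0,\qquad\sum\alpha_ve^{mv}=0\quad(|m|\le5).\tag{4}$$

These are 22 real linear conditions on the real numbers $\alpha_v$, and we will add at most four more. Normalize a nonzero solution so that $|\alpha_v|\le\beta_v$ for all $v$ and $\alpha_v=-\beta_v$ for some $v$. The new exponents are $\beta_v+y_j\alpha_v\in[0,1)$, and the angles at the poles do not change. This proves Part 3.

To form groups, repeatedly choose a smallest closed flat disc $D(x_j,s_j)$ containing at least 30 unused light vertices, and take 30 of them. Stop when no such disc has radius at most one.

*Case 1: at least $N/6$ vertices have been used.* Put $r_j=s_j\lambda(x_j,s_j)$, and add the conditions $\sum\alpha_v(v-x_j)^m=0$ for $m=1,2$. Write $s=s_j$ and $u_v=|\zeta-v|$, and let $\nabla_0$ be the flat gradient. We claim that

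$$|X_j|\le\frac CN\sum_v\frac{\log(2+s/u_v)\,e^{-4u_v}}{(1+u_v/s)^3},\qquad|\nabla_0X_j|\le\frac CN\sum_v\frac{e^{-4u_v}}{u_v(1+u_v/s)^3}.\tag{5}$$

For $|\zeta-x_j|\le2s$, subtract $\log s$ from each $\Gamma$. For $2s\le|\zeta-x_j|\le10$, expand in $v$ about $x_j$. The quadratic Taylor polynomial is harmonic, so the $\alpha_v$ annihilate it. Farther away, (4) removes the linear term and the terms $m\le5$ of (2), and the same Taylor argument applies to the tail. This proves (5).

Lemma 5 gives

$$\frac{e^{-\phi}}{u_v}\le\frac{Ce^{u_v}}{d_v},\qquad1+\frac{d_v}{r_j}\le C\Big(1+\frac{u_v}s\Big)e^{u_v},\qquad\frac{d_v}{r_j}\le C\Big(\frac{u_v}s\Big)^{0.1}\ \text{ if }u_v\le s.$$

These turn (5) into (3), and show that $V_j\subset B(x_j,Cr_j)$.

By Lemma 5, Part 1, $B(x_j,cr_j)\subset D(x_j,s_j)$. Suppose $r_i,r_j\in(r/2,r]$ and $d(x_i,x_j)\le cr/2$. Then $|x_i-x_j|\le\min(s_i,s_j)$, and Parts 1 and 2 of that lemma force $s_i\asymp s_j$. For fixed $j$, all such groups lie in $D(x_j,Cs_j)$. When the first of them was chosen, every disc of radius $c's_j$ held fewer than 30 unused light vertices. Their number is therefore bounded, which proves Part 1.

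*Case 2: at least $N/6$ light vertices are unused.* Only boundedly many of them lie over any unit interval. Order them by $t$, cut them into blocks of a large fixed size, and keep every second block. We obtain $cN$ groups spanning disjoint closed intervals $I_j\subset J$ of lengths $M_j\ge1$. After discarding some and possibly reversing $t$, we may assume that all lie to the left of $t_0$.

Let $b_j$ be the mass of $V_j$. Let $a_j$ be $N^{-10}$ plus the right derivative of $f$ at the right end of $I_j$. The slope of $f$ drops by at least $b_j$ across $I_j$. By Lemma 5, Part 4, each of the sums

$$\sum_j\operatorname{osc}_{I_j}f,\qquad\sum_jM_ja_j,\qquad\sum_j\log(1+b_j/a_j)$$

is at most $C\log N$. For half of the groups all three terms are at most $C\log N/N$. Keep these groups. They satisfy $\operatorname{osc}_{I_j}f\le1$ and $M_jb_j\le1/N$.

Choose $x_j$ over the midpoint of $I_j$, let $w_j$ be the value of $e^f$ there, and put $r_j=M_jw_j$. The balls $B(x_j,cr_j)$ lie over the disjoint intervals $I_j$, and $V_j\subset B(x_j,Cr_j)$. This gives Part 1.

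Let $u=\operatorname{dist}(t,I_j)$. By (2) and (4),

$$|X_j|\le Cb_je^{-6u}\sum_v\big(M_j+\log(2+1/u_v)\big),\qquad|\nabla_0X_j|\le Cb_je^{-6u}\sum_v(1+1/u_v).$$

Lemma 5 gives $d_v\le Cr_je^u$, and therefore

$$b_je^{-\phi}\le\frac{Ce^u}{Nr_j}\le\frac{Ce^{2u}}{Nd_v}.$$

For $u_v\le1$ it also gives $e^{-\phi}/u_v\le C/d_v$ and $d_v\le Cu_v^{0.1}r_j$. Again (3) follows.

In both cases $r_j\le C$, and the separation of $V$ gives $r_j\ge cN^{-3}$. By Part 1, at most $C\ell^{-2}$ groups have $r_j>\ell$. For large $C_1$ these are fewer than half, and we discard them. $\square$

### 3.4 Integrating along Segments

For a segment $\sigma$, define $Z(\sigma)\in\mathbb R^k$ by $Z_j(\sigma)=N\int_\sigma X_j$.

**Lemma 6** *Let $\sigma,\sigma'$ be $\delta$-close segments of length at most $L$. Then*

$$|Z(\sigma)|^2\le C\ell L,\qquad|Z(\sigma)-Z(\sigma')|^2\le C\delta L+C\delta^2\log^3(2+\ell/\delta).$$

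***Proof:*** For dyadic $r$ and an integer $m\ge0$, consider the indices with $r_j\in(r/2,r]$ and $1+d(x_j,\sigma)/r\in[2^m,2^{m+1})$. There are at most $C4^m(1+L/r)$ of them. A segment spends time at most $2u$ within distance $u$ of a point. So (3) gives

$$|Z_j(\sigma)|\le C4^{-m}\min\big(r,\,L\log(2+r/L)\big).$$

Squaring and summing, scale $r$ contributes at most $CrL$. Summing over $r\le2\ell$ proves the first bound. Likewise, the scales $r\le\delta$ contribute at most $C\delta L$ to the second.

Let $r>\delta$. At times when $d(\sigma(t),V_j)\ge2\delta$, integrate the gradient bound from $\sigma(t)$ to $\sigma'(t)$. The other times, together with the unmatched end, have measure at most $C\delta$. There we use the bound on $|X_j|$. Both parts give

$$|Z_j(\sigma)-Z_j(\sigma')|\le C4^{-m}\delta\log(2+r/\delta).$$

Scale $r$ thus contributes at most $C(1+L/r)\delta^2\log^2(2+r/\delta)$. Sum over $\delta<r\le2\ell$. $\square$

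A segment depends on four parameters. The next lemma shows that only two of them need to be resolved at scale $\ell$. This is why Theorem 1 has no logarithmic factor.

**Lemma 7** *For $0<T\le1$, the set $\mathcal Z$ of all vectors $Z(\sigma)$ contains a $C\sqrt{T\ell}$-covering with at most $CkT^{-6}$ points.*

***Proof:*** Segments of length at most $20T$ are approximated by $0$, by Lemma 6.

Take a $T/2$-covering of $P$ with $CT^{-2}$ points, and let $\Sigma$ be the union of the metric circles of radius $T$ about them. Every segment of length $2T$ meets $\Sigma$. Put $\epsilon=T^2\ell$ and divide $\Sigma$ into $C/(T\epsilon)$ cells of diameter at most $\epsilon$.

Let $\sigma$ run from $a$ to $b$, with $|\sigma|>20T$. Choose $p,q\in\sigma\cap\Sigma$ with $d(a,p),d(q,b)\in[2T,4T]$, and classify $\sigma$ by the cells of $p$ and $q$. There are at most $CT^{-6}\ell^{-2}\le CkT^{-6}$ classes.

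Let $\sigma'$, with points $p',q'$, be in the same class. For $2T\le u\le d(p,q)-3T$, let $x\in\sigma$ and $x'\in\sigma'$ lie at distance $u$ beyond $p$ and $p'$. The chain $(a,p,q,b)$ has excess zero. Move $p$ to $p'$ and $q$ to $q'$. Insert $x'$, which costs nothing, and move $p'$ back to $p$. By Lemma 2, Part 1, the chain $(a,p,x',q',b)$ has excess at most $9\epsilon^2/T$. Part 2 then gives

$$d(x,x')\le C\epsilon/T=CT\ell.$$

So $\sigma$ and $\sigma'$ are $CT\ell$-close after removing end pieces of length at most $CT$. Lemma 6 finishes the proof. $\square$

Apply Lemma 3 with $s=C\sqrt\ell$, and set $X=\sum y_jX_j$ and $F(\sigma)=\int_\sigma X$. Every segment satisfies

$$|F(\sigma)|\le CN^{-5/4}|\sigma|^{1/4}.\tag{6}$$

If $\sigma,\sigma'$ are $\delta$-close and have length at most $T$, where $T\ge N^{-8}$ and $\delta\le CT$, then

$$|F(\sigma)-F(\sigma')|\le CN^{-1}\log^2N\,\sqrt{\delta T}+CN^{-10}.\tag{7}$$

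Finally, summing (3) over the $O(\log N)$ scales gives

$$|X(x)|\le\frac{C\log N}N\log\frac2{d(x,V)},\qquad|\nabla X(x)|\le\frac C{d(x,V)}.\tag{8}$$

### 3.5 Controlling Geodesic Distances

Let $d_X$ be the distance obtained by multiplying the length element by $e^X$. Estimate (6) controls the old geodesics. We must also control the new ones, which depend on $y$.

**Proposition 4** *$|d_X-d|\le CN^{-5/4}$ on $P\times P$.*

***Proof:*** Put $\tau=N^{-6}$ and $\eta=CN^{-1}\log^2N$. By (8), $|X|\le\eta$ where $d(\cdot,V)\ge\tau/2$, and $e^{|X|}\le Cd(\cdot,V)^{-1/2}$ everywhere. For any segment, therefore,

$$\int_\sigma e^X\le|\sigma|+F(\sigma)+C\eta^2+CN\sqrt\tau.$$

With (6), this proves $d_X\le d+CN^{-5/4}$.

For the other inequality, cut $X$ off inside the balls $B(v,\tau)$. This gives a function $Y$ that equals $X$ outside them, with $|Y|\le\eta$ and $\operatorname{Lip}Y\le C/\tau$. Any path can be shortcut between its first and last visits to each ball. Hence $d_Y\le d_X+CN\tau$, and it suffices to bound $d_Y$ from below.

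Let $\gamma:[0,L]\to P$ be a $d_Y$-shortest path from $x$ to $x'$, parametrized by $d$-arc length. Then

$$d(\gamma(t),\gamma(t'))\ge e^{-2\eta}|t-t'|.\tag{9}$$

In particular $L\le2$. We may assume $L>N^{-8}$.

For an interval $I$, let $\sigma_I$ be a segment joining the ends of $\gamma|_I$. Put $\mathcal E(I)=|I|-|\sigma_I|$ and $\mathcal E=\mathcal E([0,L])$. For intervals with disjoint interiors, the sum of the $\mathcal E(I)$ is at most $\mathcal E$. Bisect $[0,L]$ repeatedly until the intervals have length at most $N^{-8}$. If $I$ has halves $I^-,I^+$, put

$$\Delta_I=F(\sigma_{I^-})+F(\sigma_{I^+})-F(\sigma_I).$$

By (6), $F(\sigma_{[0,L]})$ and the terms $\Delta_I$ with $0\in I$ have absolute sum at most $CN^{-5/4}$.

Now let $I=[t,t+T]$ with $t\ge T$, and put $E_I=\mathcal E([t-T,t+T])$. By (9), $E_I\le T/2$. Write $a=\gamma(t-T)$ and $o=\gamma(t)$, so that $d(a,o)\ge T/2$. Consider any 1-Lipschitz path from $o$ to $\gamma(t+T)$ defined on $[0,T]$. Its point $p$ at time $u$ satisfies

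$$d(a,p)\ge T+u-E_I,\qquad u-E_I\le d(o,p)\le u.$$

Thus $(a,o,p)$ has excess at most $E_I$. By Lemma 2, Part 2, any two such paths stay within $C\sqrt{TE_I}$ of each other.

Apply this to $\sigma_I$ and to the concatenation of $\sigma_{I^-}$ and $\sigma_{I^+}$, each resting at its endpoint until time $T$. It follows that $\sigma_I$ splits into two parts that are $C\sqrt{TE_I}$-close to $\sigma_{I^-}$ and $\sigma_{I^+}$. By (7),

$$|\Delta_I|\le CN^{-1}\log^2N\;T^{3/4}E_I^{1/4}+CN^{-10}.$$

At each level there are $L/T$ intervals and $\sum E_I\le2\mathcal E$. Hölder's inequality gives $\sum T^{3/4}E_I^{1/4}\le C\mathcal E^{1/4}$. Summing over the $O(\log N)$ levels,

$$\Big|\sum_{I\text{ final}}F(\sigma_I)\Big|\le CN^{-5/4}+CN^{-1}\log^3N\;\mathcal E^{1/4}.\tag{10}$$

We compare this sum with $\int_\gamma Y$. By (9), the final intervals on which $\gamma$ comes within $2\tau$ of $V$ have total length at most $CN\tau$. By (8), each contributes at most $C|I|$ to either quantity. On each other final interval $X=Y$ along $\sigma_I$, and the two contributions differ by at most $C|I|^2/\tau+\eta\,\mathcal E(I)$. Since $\mathcal E\le C\eta$, the total difference is at most $CN^{-2}\log^4N$. So (10) also bounds $|\int_\gamma Y|$, and

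$$d_Y(x,x')\ge L+\int_\gamma Y\ge d(x,x')+\Big(\mathcal E-CN^{-1}\log^3N\;\mathcal E^{1/4}\Big)-CN^{-5/4}.$$

The expression in parentheses is at least $-CN^{-4/3}\log^4N$, and hence at least $-CN^{-5/4}$. $\square$

**Remark 1** *A detour of extra length $\mathcal E$ gains at most about $\mathcal E^{1/4}/N$. Rerouting is therefore worth at most $N^{-4/3}$, up to logarithms, which is less than the linear error.*

### 3.6 Iterating the Simplification

***Proof of Proposition 2:*** The metric $d_X$ has at most $N+3-k/20$ cone points. By Property 3 it is realized by a polyhedron or a doubly covered polygon. In the second case, approximate it by a very flat pyramid, which has one more vertex. Proposition 4 bounds the error. $\square$

***Proof of Theorem 1:*** For bounded $n$, any sufficiently small tetrahedron will do. Otherwise, start from a polyhedron within $\mathbf{diam}(S)n^{-5/4}$ of $S$, and apply Proposition 2 as long as there are more than $n$ vertices. The vertex counts $N$ decrease geometrically, so $\sum N^{-5/4}\le Cn^{-5/4}$. Each step multiplies the diameter by at most $1+CN^{-5/4}$, so all diameters are at most $C\,\mathbf{diam}(S)$. Add the errors. $\square$

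***Proof of Corollary 1:*** Apply Theorem 1 with $n=\lceil C\rho^{-4/5}\rceil$. Translate the polyhedron into a fixed ball and round it to $n^{-3}\mathbb Z^3$ as in §3.1. This costs $Cn^{-2}$ and leaves at most $\exp(Cn\log n)$ possibilities. $\square$

## 4 Examples: Smooth Surfaces

We now show that every smooth convex surface is extremal for the rate in Theorem 1.

### 4.1 Detecting the Metric Tensor

Suppose $S$ is $C^\infty$ near $o$, with metric tensor $g$. Fix a small geodesic circle about $o$, with points $a_\theta$ indexed by their direction from $o$. Let $(r_\theta,p_\theta)$ be geodesic polar coordinates about $a_\theta$, with the angle normalized by $p_\theta(o)=0$. Fix a much smaller disc $U=B(o,\rho_0)$, so that $(r_0,r_{\pi/2})$ are coordinates on $B(o,4\rho_0)$. At each point of that disc, the vectors $\nabla r_\theta$ fill the unit circle.

Let $P$ be a polyhedron with $d_{\mathcal{GH}}(S,P)<\delta$, where $\delta$ is small. Fix a correspondence of distortion at most $2\delta$, and write $\tilde a$ for a partner of $a\in S$. Put $\tilde r_\theta=d_P(\tilde a_\theta,\cdot)$. Define a Lipschitz map $\Pi$ from $B(\tilde o,3\rho_0)$ to $S$ by

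$$(r_0,r_{\pi/2})\circ\Pi=(\tilde r_0,\tilde r_{\pi/2}).$$

It sends each point to within $C\delta$ of its partners. Hence $u_\theta:=\tilde r_\theta-r_\theta\circ\Pi$ satisfies $|u_\theta|\le C\delta$.

**Lemma 8** *The map $\Pi$ is bi-Lipschitz on $B(\tilde o,2\rho_0)$, and the image of this ball contains $U$. Let $g+h$ be the metric of $P$ transported to $U$. Then $|h|\le C\sqrt\delta$ almost everywhere. For every $\theta$, every $A\in C_c^\infty(U)$ and every smooth $w$,*

$$\Big|\int_UA\,w(p_\theta)\,h(\nabla r_\theta,\nabla r_\theta)\,d\mathbf a\Big|\le C\delta\,\|A\|_{C^1}\|w\|_{L^2(-\pi,\pi)}.\tag{11}$$

***Proof:*** Let $\gamma:[-2\sqrt\delta,2\sqrt\delta]\to P$ be a unit speed local geodesic avoiding the vertices, with $\gamma(0)\in B(\tilde o,2\rho_0)$. At a point that is not a vertex, all but countably many directions give such a curve.

Extend the segment from $a_\theta$ to $\Pi(\gamma(0))$ by a fixed small length, to a point $b$. The sum of the distances to $a_\theta$ and $b$ has a critical point at $\Pi(\gamma(0))$. By Property 4, the functions

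$$\tilde r_\theta(\gamma(t))-Ct^2\qquad\text{and}\qquad d_P(\tilde b,\gamma(t))-Ct^2$$

are concave, and their sum is constant up to $O(\delta)$. The derivative of the sum is therefore $O(\sqrt\delta)$ for $|t|\le\sqrt\delta$. Both derivatives are nonincreasing, so each oscillates by $O(\sqrt\delta)$ there.

Taking $\theta=0,\pi/2$ shows that $(\Pi\circ\gamma)'$ also oscillates by $O(\sqrt\delta)$. Then so does $(u_\theta\circ\gamma)'$, for every $\theta$. Its mean is $O(\sqrt\delta)$ because $|u_\theta|\le C\delta$. We conclude that

$$|du_\theta|\le C\sqrt\delta\quad\text{almost everywhere.}$$

Since $|d\tilde r_\theta|=1$ almost everywhere, a countable dense set of $\theta$ shows that $d\Pi$ is almost everywhere within $C\sqrt\delta$ of an isometry. The oscillation bound now gives $d_S(\Pi x,\Pi x')\ge c\,d_P(x,x')$ for a dense set of pairs at distance less than $\sqrt\delta$, and so for all such pairs. For more distant pairs this follows from the distortion bound. Thus $\Pi$ is bi-Lipschitz.

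By invariance of domain the image of $B(\tilde o,2\rho_0)$ is open. It contains a point near $o$, and its boundary is at distance at least $2\rho_0-C\delta$ from $o$. So it contains $U$.

Regard $u_\theta$ as a function on $U$. Expanding $|dr_\theta+du_\theta|^2_{g+h}=1$ gives

$$h(\nabla r_\theta,\nabla r_\theta)=2\langle\nabla r_\theta,\nabla u_\theta\rangle+O(\delta).$$

Multiply by $A\,w(p_\theta)$ and integrate by parts. No derivative falls on $w$, because $p_\theta$ is constant along $\nabla r_\theta$. This proves (11). $\square$

Estimate (11) bounds the geodesic X-ray transform of $h$. We invert that transform to leading order, in the standard way (compare [22]). Put $\mathcal D\psi=(\Delta\psi)g-\nabla^2\psi$ and $U'=B(o,\rho_0/2)$.

**Lemma 9** *If $\rho_0$ is small enough, then for all real $\psi\in C_c^\infty(U')$,*

$$\Big|\int_U\langle h,\mathcal D\psi\rangle\,d\mathbf a\Big|\le C\delta\|\psi\|_{H^{5/2}}+C\sqrt\delta\,\|\psi\|_{H^1}.$$

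***Proof:*** Use normal coordinates at $o$. For $\omega>0$, write

$$\omega\big(p_\theta(x)-p_\theta(x')\big)=\xi\cdot(x-x'),\qquad\xi=\omega\int_0^1dp_\theta\big(x'+s(x-x')\big)\,ds.$$

At $x=x'=o$, the covector $\xi$ is nonzero and perpendicular to the direction $\theta$. So for small $U$, the map $(\omega,\theta)\mapsto\xi$ is a diffeomorphism onto $\mathbb R^2\setminus\{0\}$. Write $d\xi=j(x,x',\theta)\,\omega\,d\omega\,d\theta$, with $j$ smooth and positive.

Choose $\chi\in C_c^\infty(U)$ equal to one on $U'$. Choose a smooth $\chi_1$ that vanishes for $\omega\le1$ and equals one for $\omega\ge2$. Define

$$w_\theta(p)=\int_0^\infty\!\!\int e^{i\omega(p-p_\theta(x'))}\chi_1(\omega)\,\omega^3\psi(x')\,dx'\,d\omega,\qquad A_\theta(x)=-\frac{\chi(x)\,j(x,x,\theta)\,|dp_\theta|_g^2}{(2\pi)^2},$$

$$\mathcal A\psi=\int_0^{2\pi}A_\theta\,w_\theta(p_\theta)\,dr_\theta\otimes dr_\theta\,d\theta.$$

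We use two basic facts about pseudodifferential operators [19]. An amplitude of order $m$ defines an operator from $H^s_{\rm comp}$ to $H^{s-m}_{\rm loc}$. Restricting the amplitude to $x'=x$ changes that operator by one of order $m-1$.

In the variable $\xi$, the operator $\mathcal A$ has order two. On the diagonal $\xi=\omega\,dp_\theta$ is orthogonal to $dr_\theta$, so the principal symbol is $-\chi\,(|\xi|_g^2\,g-\xi\otimes\xi)$. This is also the principal symbol of $\chi\mathcal D$. Hence

$$\|\mathcal A\psi-\mathcal D\psi\|_{L^2}\le C\|\psi\|_{H^1}.$$

By Plancherel's theorem and the same change of variables, $\int\|w_\theta\|^2_{L^2(\mathbb R)}\,d\theta$ is the quadratic form of an operator of order five. It is thus at most $C\|\psi\|^2_{H^{5/2}}$. Apply (11) to $\mathcal A\psi$, and the bound $|h|\le C\sqrt\delta$ to the remainder. $\square$

### 4.2 Arbitrary Convex Polyhedra

***Proof of Theorem 2, Part 1:*** Choose $U$ so that the Gaussian curvature $\kappa$ is at least $c$ on it. As $E_n$ is nonincreasing, we may assume $n$ is large. Choose $\ell\asymp n^{-1/2}$ so that $U'$ contains $2n$ disjoint discs of radius $\ell$. Suppose that $P$ has at most $n$ vertices and that $d_{\mathcal{GH}}(S,P)<\delta\le\ell^{5/2}$. At least $n$ of the discs contain no image of a vertex.

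Let $D$ be such a disc, with normal coordinates $x$ at its center. The metric $g+h$ is flat on $D$, so it equals $(d\Phi)^{\mathsf T}d\Phi$ for a locally bi-Lipschitz developing map $\Phi:D\to\mathbb R^2$. We may assume that $\Phi$ preserves orientation. The rigidity theorem of [10] gives a rotation $Q$ with

$$\int_D|d\Phi-Q|^2\le C\int_D\operatorname{dist}^2(d\Phi,SO(2))\le C\ell^2(\delta+\ell^4).$$

Write $\Phi=Q(x+W)$, so that $g+h=I+dW+(dW)^{\mathsf T}+(dW)^{\mathsf T}dW$.

Let $\psi_D(x)=\psi_0(x/\ell)$, where $\psi_0\ge0$ is a fixed nonzero bump supported in the unit disc. Let $H$ be the cofactor matrix of the Euclidean Hessian of $\psi_D$. It is symmetric and divergence free, and $|H|\le C\ell^{-2}$. Only the term quadratic in $W$ survives integration against $H$, so

$$\int_D(g+h):H\,dx=O(\delta+\ell^4).$$

On the other hand, $g_{ij}=\delta_{ij}-\frac\kappa3(|x|^2\delta_{ij}-x_ix_j)+O(|x|^3)$, with $\kappa$ taken at the center. Two integrations by parts give

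$$\int_Dg:H\,dx=-2\kappa\int_D\psi_D\,dx+O(\ell^3).$$

Finally $\mathcal D\psi_D=H+O(1)$, $g=I+O(\ell^2)$ and $|h|\le C\sqrt\delta$. Subtracting, we find $\int\langle h,\mathcal D\psi_D\rangle\,d\mathbf a\ge c\ell^2$.

Let $\psi$ be the sum of $\psi_D$ over $n$ such discs. Then $\|\psi\|_{H^s}\le C\ell^{-s}$ for $0\le s\le3$, and Lemma 9 gives

$$c\le C\delta\ell^{-5/2}+C\sqrt\delta/\ell\le C\delta\ell^{-5/2}+C\ell^{1/4}.$$

For large $n$ this forces $\delta\ge c\,\ell^{5/2}\asymp n^{-5/4}$. $\square$

### 4.3 Convex Hulls of Point Clouds

***Proof of Theorem 2, Part 2:*** Again we may assume that $n$ is large and that $d_{\mathcal{GH}}(S,P)<\delta$ with $\delta$ small. Cover $S$ by finitely many discs as in §4.1, with maps $\Pi_i$ and tensors $h_i$. Take a smooth partition of unity $\chi_i$ subordinate to them. Since $\sum\chi_i\circ\Pi_i=1+O(\delta)$ on $P$,

$$\mathbf a(P)=\mathbf a(S)+\tfrac12\sum_i\int\chi_i\operatorname{tr}_gh_i\,d\mathbf a+O(\delta).$$

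On each small disc, $\operatorname{tr}_gh$ is a combination, with fixed smooth coefficients, of $h(\nabla r_\theta,\nabla r_\theta)$ for $\theta=0,\pi/3,2\pi/3$. So (11) with $w=1$ gives $|\mathbf a(P)-\mathbf a(S)|\le C\delta$.

Near a point of positive curvature, $K$ has $2n$ disjoint caps of depth $c/n$. Cutting off one of them lowers the surface area by at least $cn^{-2}$. At least $n$ caps contain no vertex of $P$, and hence miss $P$. Surface area is monotone under inclusion of convex bodies, so $\mathbf a(S)-\mathbf a(P)\ge c/n$. Therefore $\delta\ge c/n$. $\square$

## 5 Extensions and Conclusions

### 5.1 Extensions

Theorem 2 concerns convex meshes, and Lemma 8 uses their convexity. We do not know whether saddle vertices allow a better rate for a given smooth surface, even for the round sphere.

The proof of Theorem 1 uses the conformal structure of surfaces, so higher dimensions would need a different way of moving curvature. We have also not analyzed the cost of carrying out the construction. As presented, it chooses the signs by a counting argument.

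### 5.2 Conclusions

Let $S$ be a smooth convex surface, and measure accuracy by the Gromov-Hausdorff distance. A cloud of $n$ samples has error at least of order $n^{-1/2}$, and its convex hull at least of order $n^{-1}$. The best convex polyhedra with $n$ vertices have error of exact order $n^{-5/4}$. This last upper bound holds for all convex surfaces of unit diameter, with a single constant.

## References

[1] P. K. Agarwal, S. Har-Peled, M. Sharir, and K. R. Varadarajan, "Approximating shortest paths on a convex polytope in three dimensions," *J. ACM* **44**, 1997.

[2] R. Alexander, "Geometric methods in the study of irregularities of distribution," *Combinatorica* **10**, 1990.

[3] A. D. Alexandrov, *Convex Polyhedra*, Springer, 2005.

[4] J. Bourgain and J. Lindenstrauss, "Distribution of points on spheres and approximation by zonotopes," *Israel J. Math.* **64**, 1988.

[5] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.* **162**, 1989.

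[6] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.* **17**, 1976.

[7] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.* **16**, 1975.

[8] D. Burago, Y. Burago, and S. Ivanov, *A Course in Metric Geometry*, AMS, 2001.

[9] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory* **10**, 1974.

[10] G. Friesecke, R. D. James, and S. Müller, "A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity," *Comm. Pure Appl. Math.* **55**, 2002.

[11] A. Giannopoulos, "On some vector balancing problems," *Studia Math.* **122**, 1997.

[12] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.* **64**, 1989.

[13] V. Kapovitch, N. Lebedeva, and A. Petrunin, "Lectures on Alexandrov spaces with curvature bounded below," arXiv:2607.12842, 2026.

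[14] M. Kapovich and J. Millson, "The symplectic geometry of polygons in Euclidean space," *J. Differential Geom.* **44**, 1996.

[15] H.-T. D. Liu, M. Gillespie, B. Chislett, N. Sharp, A. Jacobson, and K. Crane, "Surface simplification using intrinsic error metrics," *ACM Trans. Graph.* **42**, 2023.

[16] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.* **177**, 1996.

[17] F. Mémoli and G. Sapiro, "A theoretical and computational framework for isometry invariant recognition of point cloud data," *Found. Comput. Math.* **5**, 2005.

[18] R. Schneider, "Zur optimalen Approximation konvexer Hyperflächen durch Polyeder," *Math. Ann.* **256**, 1981.

[19] M. A. Shubin, *Pseudodifferential Operators and Spectral Theory*, Springer, 2001.

[20] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.* **62**, 1967.

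[21] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285, 2023.

[22] P. Stefanov and G. Uhlmann, "Stability estimates for the X-ray transform of tensor fields and boundary rigidity," *Duke Math. J.* **123**, 2004.

[23] M. Troyanov, "Les surfaces euclidiennes à singularités coniques," *Enseign. Math.* **32**, 1986.
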